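\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\bA}{\bar A}
\newcommand{\CVAR}{\mathsf{CVaR}}
\newcommand{\alg}{\textit{SHADE}}
\allowdisplaybreaks

\title{CVaR RL in Low-rank MDPs with Adversarial Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for Conditional Value at Risk (CVaR) in low-rank Markov Decision Processes (MDPs) assume that everything the agent sees follows one fixed low-rank law. Traffic, markets and other background processes violate this assumption, even when they have no effect on rewards. We show that the background needs no model at all. In our setting only a latent MDP has rank $d$, and its state space may be arbitrarily large. Before every episode an adversary decides how each latent state will look, subject only to an unknown decoder being correct. Given a class $\gF$ that contains the decoder and the latent MDP, our algorithm has expected CVaR regret
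\[
\epsilon K+\left(\frac{dAH}{\tau\epsilon}\right)^{O(\log H)}\log|\gF|
\]
over $K$ episodes. Here $H$ is the horizon, $A$ the number of actions, $\tau$ the risk tolerance and $\epsilon$ any target accuracy. In particular, low-rank MDPs can be learned under arbitrary time-correlated exogenous noise from quasi-polynomially many episodes, without a simulator. If the adversary may also react to actions within an episode, exponentially many episodes are necessary. The guarantee is statistical: the algorithm enumerates $\gF$.
\end{abstract}

\section{Introduction}

In driving, finance and medicine, a policy is judged by its bad outcomes as well as by its average. A standard criterion is the CVaR of the return $X$, which is the mean of its lowest $\tau$-fraction \cite{RU}:
\[
\CVAR_\tau(X)=\sup_{c\in\mathbb R}\left\{c-\tau^{-1}\E(c-X)^+\right\}.
\]
These applications also have rich observations, so the agent has to learn a representation while it explores.

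Our starting point is the work of Zhao et al.~\cite{Zhao}. They proved that CVaR can be optimized in a low-rank MDP with unknown features, at a cost that depends on the rank and not on the number of states. The hope behind such results is that the agent pays only for the part of the world that matters. But the rank counts every persistent feature of the observation. Appending $n$ random bits that stay fixed during the episode, and that affect nothing, multiplies the rank by $2^n$. The model class must also predict these bits, and their law must be the same in every episode.

We ask whether any assumption on the background is needed. We keep a low-rank latent MDP and let an adversary choose, before each episode, the observation that each latent state will produce. This includes exogenous processes of any size, with any dependence over time and any drift between episodes.

There is then no likelihood to maximize. There is also a deeper difficulty. An imperfect policy reacts to the background, which makes the background correlated with the latent state. A wrong representation can fit such data, and it yields a policy that reacts more strongly. When a policy cover is built one step at a time, this feedback can multiply the error at each of the $H$ steps. Two elementary methods avoid it: importance sampling from uniform actions, which costs $A^H$, and treating each candidate as a bandit arm, which costs $|\gF|$.

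\paragraph{Contributions.}
First, we give an algorithm, \alg{} (\emph{\textbf{S}addle points and \textbf{H}orizon doubling against \textbf{AD}v\textbf{E}rsarial observations}), whose cost is quasi-polynomial in $d,A,H,1/\tau,1/\epsilon$ and logarithmic in $|\gF|$ (Theorem~\ref{thm:main}). We know of no earlier bound for adversarial observations that is subexponential in $H$ and logarithmic in $|\gF|$, even for $\tau=1$. The same is true for low-rank latent dynamics under stationary exogenous noise, unless one assumes resets or Bellman completeness.

Second, we isolate two ideas that may be useful elsewhere. The solution of a strongly concave--convex problem, posed on data from policies that ignore the background, can be learned whatever the observations look like. And exploration reduces to such problems, nested only $O(\log H)$ deep.

Third, we show that the adversary's commitment before the episode is essential (Proposition~\ref{prop:lower}).

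We do not obtain a polynomial bound or an oracle-efficient algorithm, and we have not optimized the constant in the exponent.

\section{Related Work}

\paragraph{Low-rank MDPs}
FLAMBE \cite{Flambe} and Rep-UCB \cite{RepUCB} learn unknown features by maximum likelihood. Huang and Cheng \cite{HC} recently obtained the near-optimal risk-neutral rate $\tilde O(H^4dA\log|\gF|/\epsilon^2)$. Amortila et al.~\cite{Latent} study general latent dynamics whose observations are emitted independently from a fixed law. These results give much better rates than ours where they apply. They do not allow observations that change adversarially, or exogenous noise of unbounded rank.

\paragraph{CVaR RL}
The budget augmentation that we use is due to B\"auerle and Ott \cite{BO}. Regret bounds for tabular MDPs appear in \cite{Bastani,WKS}. Zhao et al.~\cite{Zhao} give the bound $\tilde O(H^7A^2d^4\log|\gF|/(\tau^2\epsilon^2))$ for low-rank MDPs.

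\paragraph{Exogenous noise}
Efroni et al.~\cite{PPE} introduced exogenous block MDPs, which have few latent states and a stationary noise law. Their algorithm needs nearly deterministic latent dynamics. Other polynomial guarantees need a factored observation \cite{ExoMDP}, a Bellman-complete function class \cite{Xie}, or resets to visited states \cite{Resets}. Our subject is large latent spaces and noise that has no law.

\paragraph{Techniques}
Several ingredients are borrowed. Regularized saddle-point problems over density ratios are used for offline RL in \cite{PRO}. Conditioning on a distant future observation is the idea of multi-step inverse kinematics \cite{PPE,Lamb,MusIK}. Stopping a policy when it leaves the covered region appears in \cite{MusIK,Density}. Coverability is from \cite{Xie}, and convex objectives for coverage are studied in \c{}\cite{Codex}. We also use the Gibbs variational formula for a log-probability, and the Prod update on excess losses \cite{Prod,Excess}.

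\section{Preliminaries}

\paragraph{Notations}
We write $[H]=\{1,\dots,H\}$ and $x^+=\max(x,0)$, and $|\cdot|$ is the Euclidean norm. The Hellinger distance between sub-probability measures $\mu,\mu'$ is $(\sum(\sqrt\mu-\sqrt{\mu'})^2)^{1/2}$. Appendix~\ref{app:not} lists the symbols of the analysis.

\subsection{Low-rank MDP with Adversarial Observations}

The latent MDP $M^*$ has a finite state space $\gS$, whose size never enters our bounds. It has $A\ge2$ actions, horizon $H\ge2$ and a fixed initial state $s_1$. Its transitions $P_h(s'|s,a)$ and its reward distributions $r_h(s,a)\in\Delta([0,1])$ are unknown. It has \emph{rank $d$}: $P_h(s'|s,a)=\langle\psi_h(s'),\phi_h(s,a)\rangle$ with $\psi_h,\phi_h$ taking values in $\mathbb R^d$.

\begin{definition}[Adversarial observations]
Let $\mathcal X$ be an observation space and let $\chi_h^*:\mathcal X\to\gS$, $h\in[H+1]$, be an unknown decoder. Before episode $k$, an adversary who knows the algorithm and all earlier episodes picks a \emph{rendering} $o^k=(o^k_h:\gS\to\mathcal X)_{h\in[H+1]}$ such that $\chi_h^*(o_h^k(s))=s$ for all $h,s$. During the episode the learner sees only $x_h=o_h^k(s_h)$ and its rewards.
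\end{definition}

\begin{assumption}\label{ass:real}
The learner knows a finite class $\gF$ of pairs $f=(\chi^f,M^f)$ that contains $f^*=(\chi^*,M^*)$.
\end{assumption}

The identity rendering gives an ordinary low-rank MDP. \emph{Exogenous noise} means that $x_h$ is drawn from a distribution determined by $(s_h,e_h)$, where $(e_h)$ is any process that evolves independently of the latent MDP and of the actions. To express it in our model, draw $(e_h)$ in advance, and then one observation for each pair $(h,s)$. This gives i.i.d.\ renderings.

\subsection{Risk-Sensitive RL and Augmented MDP}\label{sec:aug}

Fix $\tau\in(0,1]$ and $\epsilon\in(0,1)$. In episode $k$ the learner draws a history-dependent policy $\pi^k$ and an initial budget $c^k$. Let $R(\pi^k,c^k)$ be the resulting random return under the rendering $o^k$.

\paragraph{Augmented MDP}
Let $\upsilon=1/\lceil 2H/\epsilon\rceil$ and $\gC=\{0,\upsilon,\dots,H\}$. Prepend a dummy step, whose action is the initial budget $c\in\gC$. Afterwards the state is $(s,c,y)$. The remaining budget $y$ starts at $c$, and becomes $(y-\upsilon\lfloor r/\upsilon\rfloor)^+$ after a reward $r$. The only payoff comes at the end and equals
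\[
g=\frac{\tau c+H-y}{2H}\in[0,1].
\]
This MDP has states at times $1,\dots,T$, where $T=H+2$. By duplicating actions, we give it $\bA=\max(A,|\gC|)$ actions at every step. The learner observes $c$, $y$ and $g$, so decoders and renderings extend to it. From now on, states and transitions are those of the augmented MDP.

For times $u\le v$, define
\[
m_{u,v}(s,z)=\max_\pi\PP^\pi(s_v=z\mid s_u=s).
\]
We use the rank only through the following bound (Lemma~\ref{lem:span}):
\begin{equation}\label{eq:cov}
\sum_z m_{u,v}(s,z)\le C:=|\gC|^2d\qquad\text{for all }u,v,s.
\end{equation}

\paragraph{Goal metric.}
Let $\CVAR^*_\tau$ be the best CVaR of any history-dependent policy in $M^*$. Under a fixed rendering, every policy of the learner is such a policy. We measure
\[
\mathrm{Regret}(K)=\sum_{k=1}^K\left(\CVAR^*_\tau-\CVAR_\tau(R(\pi^k,c^k))\right).
\]

\section{Algorithm}\label{sec:alg}

\alg{} (Algorithm~\ref{alg:main}) maintains one exploration policy for each interval of time, and one control policy. Each is defined by a saddle-point problem, which we call a \emph{program}. A program is posed on data from the policies of intervals about half as long. The parameters are
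\[
N=\left\lceil\frac{40\,C\bA TH}{\tau\epsilon}\right\rceil,\quad B=N^{48},\quad \kappa=N^{-100},\quad\eta=N^{-500},\quad J=\lceil\log_2(T-1)\rceil .
\]

\subsection{Data Collection}

A policy on an interval $I=[u,v]$ maps $(t,s_u,s_t)$, for $u\le t<v$, to a sub-probability vector over actions. With the remaining probability it \emph{aborts}. The learner's policies have the same form, with observations in place of states. After an abort, or when nothing is left to run, the episode is completed with a fixed action. On intervals of length one, the policy is uniform and never aborts.

A \emph{route} is a sequence of consecutive intervals, whose policies are run in turn. Let $v-u\ge2$. For $[t,t']\subseteq I$, let $\langle t,t'\rangle$ be the route that cuts $[t,t']$ at the midpoint $u+\lfloor(v-u)/2\rfloor$ if this point lies strictly inside, and leaves it whole otherwise. It is empty if $t=t'$. The \emph{experiments} of $I$ are the following routes:
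\[
\begin{array}{ll}
1_t:\ \langle u,t\rangle, &\qquad 2_t:\ \langle u,t\rangle,\,[t,t+1],\\[2pt]
3_t:\ \langle u,t\rangle,\,\langle t,v\rangle, &\qquad 4_t:\ \langle u,t\rangle,\,[t,t+1],\,\langle t+1,v\rangle .
\end{array}
\]
Here $u\le t<v$, and $1_v$ is also included. The \emph{level} of $I$ is $\lceil\log_2(v-u)\rceil$. Each experiment has at most four intervals, all of lower level than $I$.

A \emph{roll-in} for $I$ is a route from time $1$ to time $u$ with at most $3(J-\mathrm{level}(I))$ intervals. It is empty if $u=1$.

\subsection{Representation Learning by Saddle Points}

\paragraph{Exploration programs}
Fix an interval $I=[u,v]$ of length at least two and a start state $s_u$. The program has the following variables, where $u\le t<v$ unless stated otherwise.
\begin{itemize}
\item Maximizing variables: $b_t(s,a)$, $b_v(z)$, $n_t(s,a,z)$ and $w_t(s,a,s',z)$, all in $[0,B]$.
\item Minimizing variables: $\gamma_t(s)\in[0,B]$ for $u\le t\le v$; sub-probability vectors $p_t(s,\cdot)$; $\xi_t(s,a,z)\in[-B,B]$; and $\zeta_t(s,z)\in[-B,B]$ for $u<t<v$.
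\end{itemize}
Put $p_v=0$ and $\zeta_u=\zeta_v=0$. Put also $\bar n_t=n_t+\kappa$, $\bar w_t=w_t+\kappa$, $\bar b_v=b_v+\bA\kappa$ and $\alpha=\sum_a\bar n_u(s_u,a,z)$.

An experiment that does not abort is scored by the table below. A variable with index $t$ is evaluated at $s=s_t$, $s'=s_{t+1}$ and $z=s_v$.
\begin{center}
\begin{tabular}{ll}
\toprule
Experiment & Score\\
\midrule
$1_t,\ t<v$ & $-\sum_a(\gamma_t+\kappa p_t(a))\,b_t(a)+\mathbf 1\{t=u\}\,(\gamma_u+\frac\kappa2|p_u|^2)$\\[2pt]
$1_v$ & $-\gamma_vb_v$\\[2pt]
$2_t$ & $\bA\,b_t(a_t)\,(\gamma_{t+1}+\frac\kappa2|p_{t+1}|^2)$\\[2pt]
$3_t$ & $-\sum_a(\xi_t(a)+\zeta_t)\,n_t(a)+\mathbf 1\{t=u\}\,\alpha\,(2+\log(\bar b_v/\alpha^2))$\\[2pt]
$4_t$ & $\bA\,[\,\bar w_t(a_t)\log(\bar n_t(a_t)/\bar w_t(a_t))+(\xi_t(a_t)+\zeta_{t+1})\,w_t(a_t)\,]$\\
\bottomrule
\end{tabular}
\end{center}
The entries that appear in the score are said to be \emph{read}. The function $\ell_e$ of experiment $e$ is its score, plus $\kappa^2$ times the sum of squares of the minimizing entries read, minus $\kappa^2$ times the sum of squares of the maximizing entries read. After an abort, nothing is read and $\ell_e=0$.

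Let $\theta$ collect all variables. The program is
\[
\mathcal L(\theta)=\sum_e\E_e[\ell_e(\theta)\mid s_u].
\]
It is smooth and concave--convex on a compact convex set, so it has a saddle point, and we fix one. The policy of $I$ is
\begin{equation}\label{eq:policy}
\beta_t(a|s)=\frac{p_t(s,a)^2}{p_t(s,a)+\kappa}.
\end{equation}
In any given latent MDP, this defines the policies of all intervals by induction on the level.

Informally, $b$ is the density ratio of the new policy to the data. For each end state $z$, the pair $(n,w)$ describes paths into $z$, and the logarithmic term in $4_t$ certifies how reachable $z$ is. The multipliers $\gamma,\xi,\zeta$ enforce conservation of flow, and $p$ converts $b$ into action probabilities. The program roughly maximizes $\sum_z\sqrt{m_{u,v}(s_u,z)\,\PP^\beta(s_v=z)}$. The score involves the states only through the entries that are read.

\paragraph{Control program}
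The control program $\star$ has interval $[1,T]$ and level $J$. It uses only the variables $b,\gamma,p$ and the experiments $1_t,2_t$. We add $g\,b_T$ to the score of $1_T$. Its policy is again \eqref{eq:policy}.

\paragraph{Update}
For each program $I$ and each $f\in\gF$, solve the program in $M^f$ for every start state, and compose the solution with $\chi^f$. This gives a function $\theta_I^f$ of observations. The learner uses a weighted average of these functions. Let $G_e$ be the gradient of $\ell_e$ in the entries read, with the sign reversed on the maximizing entries. Inner products with $G_e$ range over the entries read.

\begin{algorithm}[H]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Class $\gF$, rank $d$, risk tolerance $\tau$, accuracy $\epsilon$.
\STATE For each program $I$, compute $(\theta^f_I)_{f\in\gF}$ and let $\nu_I$ be uniform on $\gF$.
\FOR{episode $k=1,\dots,K$}
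\STATE For each program $I$, let $\hat\theta_I=\sum_f\nu_I(f)\theta_I^f$, and define $\hat\beta_I$ from $\hat\theta_I$ by \eqref{eq:policy}.
\STATE With probability $1-1/N$, run $\hat\beta_\star$ and go to the next episode.
\STATE Otherwise, draw uniformly a triple $(I,\sigma,e)$ of a program, one of its roll-ins and one of its experiments.
\STATE Run $\sigma$ and then $e$, using the policies $\hat\beta$.
\STATE If there was no abort, set $\nu_I(f)\leftarrow\nu_I(f)\,\bigl(1+\eta\langle G_e(\hat\theta_I),\hat\theta_I-\theta_I^f\rangle\bigr)$ for all $f$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The table gives $|G_e|\le N^{150}$, and any two vectors of entries read are within distance $N^{50}$. So each factor in Line 7 lies in $[1/2,3/2]$. Since $\hat\theta_I$ is the mean under $\nu_I$, the weights keep summing to one.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:real}, for every adversary and every $K$, Algorithm~\ref{alg:main} satisfies
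\[
\E[\mathrm{Regret}(K)]\le\epsilon K+\left(\frac{dAH}{\tau\epsilon}\right)^{c_0\log H}\log|\gF|,
\]
where $c_0$ is an absolute constant.
\end{theorem}

\begin{corollary}\label{cor:pac}
Suppose that the renderings are i.i.d., and let CVaR include their randomness. After $(dAH/(\tau\epsilon))^{O(\log H)}\log(2|\gF|)$ episodes, a uniformly chosen pair $(\hat\pi,\hat c)=(\pi^k,c^k)$ satisfies $\E[\CVAR^*_\tau-\CVAR_\tau(R(\hat\pi,\hat c))]\le2\epsilon$.
\end{corollary}

Neither bound depends on $|\gS|$, on $|\mathcal X|$, or on the size, rank or mixing time of the background. Both hold for any latent MDP that satisfies \eqref{eq:cov}, whether or not it has low rank.

The proof has two parts. The first concerns only $M^*$. It shows that the exact solutions of the programs explore well, and that the exact control policy is nearly optimal. The second shows that the learner's policies approach the exact ones. Once the rendering is fixed, $\hat\theta_I$ is a function of latent states, so it is a feasible point of the true program. The optimality condition of that program therefore applies to it in every episode. The only bias comes from errors in the policies inside the experiments. It grows by a polynomial factor per level, and there are $J=O(\log H)$ levels. Errors in the roll-in cause no bias, because each program is solved for every start state. Appendix~\ref{app:proof} gives the details.

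\section{Reactive Adversaries}

Call an adversary \emph{reactive} if it may choose $x_h$ after seeing the earlier actions of the current episode, still subject to $\chi_h^*(x_h)=s_h$.

\begin{proposition}\label{prop:lower}
There is a class with $d=A=2$ and $|\gF|=2^H$, and a reactive adversary, with the following property. For every algorithm, every $\tau$ and every $K\le2^{H-1}$, some $f^*\in\gF$ gives $\E[\mathrm{Regret}(K)]\ge K/2$.
\end{proposition}
\begin{proof}
Index the class by $f\in\{0,1\}^H$. The latent states are \emph{on} and \emph{off}. The state starts on, and stays on exactly as long as the actions follow $f$. Playing all of $f$ earns reward $1$ at step $H$, and all other rewards are $0$. Hence $\CVAR^*_\tau=1$. The adversary shows the string of past actions, and $\chi^f$ returns \emph{on} if that string is a prefix of $f$.

Draw $f^*$ uniformly. Until the learner plays $f^*$, its feedback does not depend on $f^*$. So it plays $f^*$ within $K$ episodes with probability at most $K2^{-H}\le1/2$. Finally, CVaR is at most the mean.
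\end{proof}

\section{Concluding Remarks}

Risk-sensitive learning in a low-rank MDP needs no assumption on how observations are generated, beyond decodability and the requirement that actions affect them only through the latent state. Three questions remain open. We have no superpolynomial lower bound, so the exponent $\log H$ may be removable. We do not know whether the regret can be made to grow as $\sqrt K$ with a quasi-polynomial coefficient. We also do not know whether an optimization oracle can replace the enumeration of $\gF$.

\appendix
\section{Notations}\label{app:not}

The \emph{exact} policies are those defined by the programs of $M^*$. Symbols without hats refer to them, and all probabilities in the table exclude aborted paths. We fix a program on $[u,v]$ with start state $i$. Throughout we use $N\ge40C\bA T$.
\begin{center}
\begin{tabular}{ll}
\toprule
$L_t(s)$ & probability that $\langle u,t\rangle$ leads from $i$ to $s$\\
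$S_t(s,z)$ & probability that $\langle t,v\rangle$ leads from $s$ to $z$\\
$S(z),\ m(z)$ & $S_u(i,z)=L_v(z)$ and $m_{u,v}(i,z)$\\
$\mu_t(s)$ & probability that the program's own exact policy is at $s$ at time $t$\\
$V^*$ & $\max_\pi\E^\pi g$\\
$D_I^k(i)$ & Hellinger distance between the laws of the non-aborted paths from $i$\\
& under $\hat\beta_I$ (in episode $k$, given $o^k$) and under the exact policy\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs for Section~\ref{sec:alg}}\label{app:proof}

\paragraph{Proof Sketch}
The results follow from two lemmas, which are proved in Appendices~\ref{app:plan} and~\ref{app:learn}.

\begin{lemma}[Planning]\label{lem:plan}
The exact control policy satisfies $\sum_z\mu_T(z)g(z)\ge V^*-2/N$.
\end{lemma}

\begin{lemma}[Learning]\label{lem:learn}
At the dummy initial state, $\sum_{k=1}^K\E[(D^k_\star)^2]\le N^{O(J)}\log|\gF|$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:pac}]
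Let $g^k$ be the payoff in episode $k$. The learner explores with probability $1/N$, and $g\ge0$ on aborted paths. By Lemmas~\ref{lem:plan} and~\ref{lem:hell},
\[
V^*-\E g^k\le 3/N+2\E D_\star^k\le4/N+N\E[(D^k_\star)^2].
\]
Let $\underline R$ be the sum of the rounded rewards, so that $R-H\upsilon\le\underline R\le R$. The final budget is $(c-\underline R)^+$. Hence
\[
\frac{2H}{\tau}\Bigl(g-\frac12\Bigr)=c-\tau^{-1}(c-\underline R)^+ .
\]
This gives $\E\,\CVAR_\tau(R(\pi^k,c^k))\ge\frac{2H}\tau(\E g^k-\frac12)$, whether or not CVaR includes the randomness of an i.i.d.\ rendering. The supremum that defines $\CVAR_\tau(\underline R)$ is attained at a quantile, which lies in $\gC$. So $\CVAR_\tau^*\le\frac{2H}\tau(V^*-\frac12)+H\upsilon$. By Lemma~\ref{lem:learn},
\[
\E[\mathrm{Regret}(K)]\le K\Bigl(H\upsilon+\frac{8H}{\tau N}\Bigr)+N^{O(J)}\log|\gF|\le\epsilon K+N^{O(J)}\log|\gF|.
\]
Finally, $N=(dAH/(\tau\epsilon))^{O(1)}$ and $J=O(\log H)$. Dividing by $K$ gives the corollary.
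\end{proof}

\subsection{Proof of Lemma~\ref{lem:plan}}\label{app:plan}

We first rewrite a program in terms of flows. The four kinds of experiment have laws $L_t$, $L_tP_t/\bA$, $L_tS_t$ and $L_tP_tS_{t+1}/\bA$. Define the forward flow and its inflow by
\begin{gather*}
q_t(s,a)=L_t(s)b_t(s,a),\qquad q_t(s)=\sum_aq_t(s,a),\qquad q_v(z)=S(z)b_v(z),\\
j_u(s)=\mathbf 1\{s=i\},\qquad j_{t+1}(s')=\sum_{s,a}q_t(s,a)P_t(s'|s,a).
\end{gather*}
For each end state $z$, which we suppress in the notation, define the flows into $z$ and their residuals by
\begin{align*}
Q_t(s,a)&=L_t(s)S_t(s,z)\,n_t, & Y_t(s,a,s')&=L_t(s)P_t(s'|s,a)S_{t+1}(s',z)\,w_t,\\
E_t(s,a)&=Q_t(s,a)-\sum_{s'}Y_t(s,a,s'), & E_t'(s')&=\sum_aQ_t(s',a)-\sum_{s,a}Y_{t-1}(s,a,s').
\end{align*}
Here $E'_t$ is defined for $u<t<v$. Let
\[
U_z=\sum_{t,s,a,s'}L_tP_tS_{t+1}\,\bar w_t\log\frac{\bar n_t}{\bar w_t}+S(z)\,\alpha\Bigl(2+\log\frac{\bar b_v}{\alpha^2}\Bigr).
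\]
The control program has no flows into $z$, and there $U_z=g(z)q_T(z)$. Taking expectations of the scores gives
\begin{equation}\label{eq:lag}
\mathcal L=\sum_zU_z-\sum\xi E-\sum\zeta E'-\sum_{t,s}\gamma_t(q_t-j_t)-\kappa\sum_{t<v}\sum_{s,a}\Bigl(p_tq_t-\tfrac12p_t^2j_t\Bigr)+(\kappa^2\text{-terms}).
\end{equation}
The last two groups of terms total at most $N^{-50}$ in absolute value. Define
\[
\Gamma_0=\sum_{t,s}(q_t(s)-j_t(s))^+,\qquad \Gamma_z=\sum|E_t|+\sum|E'_t|,\qquad F_z=U_z-B\Gamma_z,\qquad F=\sum_zF_z-B\Gamma_0 .
\]
The minimum of $\mathcal L$ over the minimizing variables is within $N^{-50}$ of $F$. So the saddle point $\theta^*$ satisfies
\begin{equation}\label{eq:opt}
F(\theta^*)\ge F(\theta)-2N^{-50}\qquad\text{for every feasible }\theta .
\end{equation}

\begin{lemma}[The policy follows the flow]\label{lem:follow}
At the saddle point, $\mu_t\le j_t$ for all $t$, and $\sum_z(q_v(z)-\mu_v(z))^+\le\Gamma_0+N^{-99}$.
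\end{lemma}
\begin{proof}
Let $\lambda_t(s)$ be the probability that $p_t(s,\cdot)$ is read, summed over experiments. Then $\lambda_t\ge L_t$ and $\sum_s\lambda_t(s)\le2$. Put $j'=j_t(s)+2\kappa\lambda_t(s)$. By \eqref{eq:lag}, $p_t(s,\cdot)$ minimizes $\frac12j'|p|^2-\langle p,q_t(s,\cdot)\rangle$. If $j'>0$, it is therefore the projection of $q_t(s,\cdot)/j'$ onto the sub-probability vectors. So $p_t(s,a)\le q_t(s,a)/j'$ and $\sum_ap_t(s,a)=\min(1,q_t(s)/j')$. Hence
\[
j_t(s)p_t(s,a)\le q_t(s,a),\qquad q_t(s)-j_t(s)\sum_ap_t(s,a)\le(q_t(s)-j_t(s))^++2\kappa\lambda_t(s).
\]
Both inequalities are trivial if $j'=0$.

By \eqref{eq:policy}, $p-\kappa\le\beta\le p$. Since $\mu_u=j_u$, the first inequality gives $\mu_t\le j_t$ by induction. Let $\delta_t=\sum_s(j_t-\mu_t)$. Then
\[
\delta_{t+1}=\sum_{s,a}\bigl[(q_t-j_tp_t)+(j_t-\mu_t)p_t+\mu_t(p_t-\beta_t)\bigr]\le\sum_s(q_t-j_t)^++4\kappa+\delta_t+\bA\kappa .
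\]
Sum over $t$, and use $(q_v-\mu_v)^+\le(q_v-j_v)^++(j_v-\mu_v)$.
\end{proof}

\begin{lemma}[Reachability is not overstated]\label{lem:sound}
In an exploration program there are $\iota_z\ge0$ with $\sum_z\iota_z\le N^{-50}$ such that every feasible point satisfies
\[
F_z\le2\sqrt{m(z)\,(q_v(z)+\bA\kappa S(z))}+\iota_z .
\]
\end{lemma}
\begin{proof}
Define $\bar Q,\bar Y,\bar E,\bar E',\bar\Gamma_z$ using $\bar n,\bar w$ in place of $n,w$. Then $\bar\Gamma_z\le\Gamma_z+\iota_z/B$, where $\iota_z/B$ is the value of $\Gamma_z$ at $n=w=\kappa$. Also $\sum_z\iota_z\le4BT\bA\kappa\le N^{-50}$.

Fix $z$. Let $\rho_t(s)=m_{t,v}(s,z)/S_t(s,z)\ge1$, with $\rho_t(s)=\infty$ if $S_t(s,z)=0$. Let $l=\log(1+B/\kappa)$, and define the potential
\[
\Psi_t(s)=\min\{\log\rho_t(s),\,(v-t)l\}\in[0,Tl].
\]
We claim that for all $t,s,a$,
\begin{equation}\label{eq:node}
\sum_{s'}\bar Y_t(s,a,s')\Bigl(\log\frac{\bar n_t}{\bar w_t}+\Psi_{t+1}(s')-\Psi_t(s)\Bigr)\le|\bar E_t(s,a)| .
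\end{equation}
If $\Psi_t(s)=(v-t)l$, every summand is nonpositive, because $\log(\bar n_t/\bar w_t)\le l$. Otherwise $\Psi_t(s)=\log\rho_t(s)$. Using $\log x\le x-1$, we bound the left side by
\[
\frac{L_t(s)\,\bar n_t}{\rho_t(s)}\sum_{s'}P_t(s'|s,a)\,m_{t+1,v}(s',z)-\sum_{s'}\bar Y_t\le\bar Q_t(s,a)-\sum_{s'}\bar Y_t .
\]
The last step is the Bellman inequality for $m$. This proves \eqref{eq:node}.

Now sum \eqref{eq:node} over $t,s,a$. Up to the residuals, the potentials telescope to $\Psi_u(i)\sum_a\bar Q_u(i,a)=\Psi_u(i)S(z)\alpha$, since $\Psi_v=0$. Therefore
\[
U_z\le S(z)\,\alpha\Bigl(2+\log\frac{\rho_u(i)\,\bar b_v}{\alpha^2}\Bigr)+(1+Tl)\bar\Gamma_z ,
\]
where the first term is zero if $S(z)=0$. Its maximum over $\alpha$ is at most $2\sqrt{m(z)S(z)\bar b_v}$. Since $1+Tl\le B$, the lemma follows.
\end{proof}

Let $W=N^{12}$. Say that a path is \emph{covered on} $[u',v']$ if $m_{u',v'}(s_{u'},s_{v'})$ is at most $W$ times the probability that the exact exploration policy of $[u',v']$ leads from $s_{u'}$ to $s_{v'}$. Intervals of length one are always covered, since $W\ge\bA$.

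For a program on $[u,v]$, let $\gG_t$ be the event that the path is covered on every interval contained in $[u,t]$, other than $[u,v]$ itself. Let $\pi$ be any history-dependent policy. Given any history, $\pi$ crosses an interval to a specified covered end state with at most $W$ times the probability of the exact policy. The routes $\langle u,t\rangle$ and $\langle t,v\rangle$ have at most two intervals each. Hence, starting from $i$,
\begin{equation}\label{eq:dom}
\begin{aligned}
\PP^\pi(\gG_t,\,s_t=s)&\le W^2L_t(s),\\
\PP^\pi(\gG_v,\,s_t=s,\,s_v=z)&\le W^4L_t(s)S_t(s,z),\\
\PP^\pi(\gG_v,\,s_t=s,\,a_t=a,\,s_{t+1}=s',\,s_v=z)&\le W^4L_t(s)P_t(s'|s,a)S_{t+1}(s',z).
\end{aligned}
\end{equation}
In particular, there is a feasible $b^\pi$ whose flow is $q_t(s,a)=\PP^\pi(\gG_t,s_t=s,a_t=a)$ and $q_v(z)=\PP^\pi(\gG_v,s_v=z)$. It has $\Gamma_0=0$, because the events $\gG_t$ decrease.

\begin{lemma}[Coverage]\label{lem:cover}
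Under any policy, the path is covered on all intervals with probability at least $1-1/N$.
\end{lemma}
\begin{proof}
Fix an exploration program, a start state $i$ and a policy $\pi$. Let
\[
\gB=\{z:m(z)>W\mu_v(z)\},\qquad\omega(z)=\PP^\pi(\gG_v,s_v=z),\qquad\omega=\sum_{z\in\gB}\omega(z).
\]
We show that $\omega\le3CN^{-3}$. This suffices. If some interval is uncovered, consider a minimal one, and condition on the history up to its start. A union bound then gives probability at most $\frac{T^2}2\cdot3CN^{-3}\le1/N$.

\emph{Step 1: the value at the saddle point.} Every $F_z$ is nonnegative at $0$, so $F(\theta^*)\ge-1$ by \eqref{eq:opt}. Lemma~\ref{lem:sound}, Cauchy--Schwarz and \eqref{eq:cov} then give $B\Gamma_0\le2\sqrt{C(B+1)}+2$. So $\Gamma_0\le N^{-23}$. By Lemmas~\ref{lem:follow} and~\ref{lem:sound}, $F_z(\theta^*)\le2\sqrt{m(z)\mu_v(z)}+\iota'_z$, where $\iota_z'\ge0$ and $\sum_z\iota'_z\le N^{-10}$. With $\delta=N^{-6}$, it follows that
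\begin{equation}\label{eq:old}
\delta\sum_{z\notin\gB}F_z(\theta^*)+\sum_{z\in\gB}F_z(\theta^*)\le2\delta\sqrt C+\frac{2C}{\sqrt W}+N^{-10}\le4CN^{-6}+N^{-10}.
\end{equation}

\emph{Step 2: the flows of $\pi$.} Let $\omega(z)>0$, and let $\mathbb Q$ be the law of the path under $\pi$ given $\gG_v$ and $s_v=z$. Put $Q_t=\omega(z)\mathbb Q(s_t,a_t)$ and $Y_t=\omega(z)\mathbb Q(s_t,a_t,s_{t+1})$. These flows have $\Gamma_z=0$. By \eqref{eq:dom} and $B=W^4$, they come from feasible variables $n^\pi,w^\pi$. The chain rule and the convexity of relative entropy give
\[
\log\frac1{\omega(z)}=\mathrm{KL}(\mathbb Q\,\|\,\PP^\pi)\ge\sum_t\E_{\mathbb Q}\log\frac{Y_t}{Q_tP_t}.
\]
Moreover $n_t^\pi/w_t^\pi=(Q_tP_t/Y_t)\cdot S_{t+1}(s_{t+1},z)/S_t(s_t,z)$, and the last ratios multiply to $1/S(z)$. Thus
\begin{equation}\label{eq:gibbs}
\sum_{t,s,a,s'}Y_t\log\frac{n^\pi_t}{w^\pi_t}\ge\omega(z)\log\frac{\omega(z)}{S(z)} .
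\end{equation}
If $\omega(z)=0$, take $n^\pi=w^\pi=0$.

\emph{Step 3: a competitor.} Define $\theta'$ by $b'=(1-\delta)b^*+\delta b^\pi$ and
\[
(n',w')=(1-\delta)(n^*,w^*)\ \text{ for }z\notin\gB,\qquad(n',w')=\sqrt\delta\,(n^\pi,w^\pi)\ \text{ for }z\in\gB .
\]
By convexity, $\Gamma_0$ does not increase. Each $F_z$ is concave, nondecreasing in $b_v$ and nonnegative at $0$. So $F_z(\theta')\ge(1-\delta)F_z(\theta^*)$ for $z\notin\gB$.

Now let $z\in\gB$. We first remove the shifts by $\kappa$. By the log-sum inequality, $x\log(y/x)$ does not decrease when the same positive number is added to $x$ and $y$. The remaining term $S(z)(2\alpha-\alpha\log\alpha)$ loses at most $S(z)\bA\kappa\log(\bA B+1)\le S(z)N^{-50}$ from the shift. Without shifts, $\alpha=\sqrt\delta\,\omega(z)/S(z)$ and $b'_v\ge\delta\,\omega(z)/S(z)$. By \eqref{eq:gibbs},
\[
F_z(\theta')+S(z)N^{-50}\ge\sqrt\delta\,\omega(z)\Bigl(\log\frac{\omega(z)}{S(z)}+2+\log\frac{S(z)}{\omega(z)}\Bigr)=2\sqrt\delta\,\omega(z).
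\]
Combining these bounds with \eqref{eq:opt} and \eqref{eq:old} gives $2N^{-3}\omega\le4CN^{-6}+N^{-10}+3N^{-50}$. Hence $\omega\le3CN^{-3}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
In the control program, take $b^\pi$ for an optimal policy $\pi$. By Lemma~\ref{lem:cover}, it has $F\ge V^*-1/N$. By Lemma~\ref{lem:follow} and \eqref{eq:opt},
\[
\sum_z\mu_T(z)g(z)\ge\sum_zq_T(z)g(z)-\Gamma_0-N^{-99}\ge F(\theta^*)-N^{-99}\ge V^*-2/N.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:learn}}\label{app:learn}

Fix a program $I$. On a run of experiment $e$, let $\Delta$ be the vector of entries of $\hat\theta_I-\theta_I^{f^*}$ that are read, and let
\[
Z=\langle G_e(\theta_I^{f^*}),\Delta\rangle+\kappa^2|\Delta|^2 .
\]
Both are zero after an abort. Note that $|Z|\le2N^{150}|\Delta|\le2N^{200}$.

\paragraph{Step 1: the update.}
Let $X=\langle G_e(\hat\theta_I),\Delta\rangle$. The function $\ell_e$ is $2\kappa^2$-strongly concave--convex in the entries read. Hence $X\ge\langle G_e(\theta_I^{f^*}),\Delta\rangle+2\kappa^2|\Delta|^2$. Also $\eta X^2\le\kappa^2|\Delta|^2$. So $\log(1+\eta X)\ge\eta X-\eta^2X^2\ge\eta Z$. The weight $\nu_I(f^*)$ starts at $1/|\gF|$ and never exceeds $1$. Therefore, on every run of the algorithm,
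\begin{equation}\label{eq:prod}
\sum_{\text{episodes that update }\nu_I}Z\le\eta^{-1}\log|\gF| .
\end{equation}

\paragraph{Step 2: exact experiments.}
Condition on the earlier episodes, on $o^k$ and on $s_u=i$. Composed with $o^k$, each $\theta_I^f$ is a feasible point of the true program with start state $i$, because feasibility is a pointwise condition. Their average $\hat\theta_I$ is feasible too. Moreover, $\theta_I^{f^*}$ becomes the saddle point, since $\chi^*$ inverts $o^k$. The first-order condition at the saddle point is $\sum_e\E_e\langle G_e(\theta_I^{f^*}),\Delta\rangle\ge0$, where $\E_e$ uses the exact policies. Hence
\begin{equation}\label{eq:vi}
\sum_e\E_eZ\ge\kappa^2\|\Delta\|^2,\qquad\text{where }\|\Delta\|^2=\sum_e\E_e|\Delta|^2 .
\end{equation}

\paragraph{Step 3: actual experiments.}
Let $\hat\E_e$ use the learner's policies. Let $D_e(i)$ be the Hellinger distance between the actual and the exact laws of the non-aborted paths of $e$. By Lemma~\ref{lem:hell},
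\[
\hat\E_eZ\ge\E_eZ-4N^{150}\sqrt{\E_e|\Delta|^2}\,D_e-2N^{200}D_e^2\ge\E_eZ-\frac{\kappa^2}2\E_e|\Delta|^2-N^{501}D_e^2 .
\]
With \eqref{eq:vi}, this gives
\begin{equation}\label{eq:real}
\frac{\kappa^2}2\|\Delta\|^2\le\sum_e\hat\E_eZ+N^{501}\sum_eD_e(i)^2 .
\end{equation}

\paragraph{Step 4: from variables to policies.}
Replace the steps of $\hat\beta_I$ by exact steps one at a time, starting from the first. Appending a common sub-stochastic kernel does not increase Hellinger distance. The map $p\mapsto p/\sqrt{p+\kappa}$ is $\kappa^{-1/2}$-Lipschitz. So the triangle inequality gives
\[
D_I^k(i)^2\le\frac T\kappa\sum_{u\le t<v}\sum_s\mu_t(s)\,|\hat p_t(s,\cdot)-p_t(s,\cdot)|^2 .
\]
Experiment $1_u$ reads $p_u(i,\cdot)$. For $t>u$, experiment $2_{t-1}$ reads $p_t(s,\cdot)$ with probability at least $j_t(s)/(\bA B)$, and $j_t\ge\mu_t$ by Lemma~\ref{lem:follow}. Thus $D_I^k(i)^2\le N^{149}\|\Delta\|^2$. By \eqref{eq:real},
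\begin{equation}\label{eq:one}
D_I^k(i)^2\le N^{350}\Bigl(\sum_e\hat\E_eZ+N^{501}\sum_eD_e(i)^2\Bigr).
\end{equation}

\paragraph{Step 5: recursion on the level.}
Let $\hat\mu^k_\sigma(i)$ be the probability that the route $\sigma$ reaches $i$ without aborting, under the learner's policies in episode $k$. Define
\[
\mathcal E_j=\sum_{I:\ \mathrm{level}(I)\le j}\ \sum_{\text{roll-ins }\sigma\text{ of }I}\ \sum_{k=1}^K\E\sum_i\hat\mu^k_\sigma(i)\,D_I^k(i)^2 .
\]
Intervals of length one are exact, so $\mathcal E_0=0$. We sum \eqref{eq:one} with these weights.

Consider the first term. There are at most $T^2$ programs, each with at most $T^{3J}$ roll-ins and $4T$ experiments. The triple in Line 5 is drawn independently of $o^k$, and each triple has the same probability, which is at least $1/(4NT^{3J+3})$. Taking expectations in \eqref{eq:prod}, the first term contributes at most $N^{O(J)}\log|\gF|$ in total.

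For the second term, let $e$ consist of the intervals $I_1,\dots,I_r$, with $r\le4$. Replace their policies by exact ones, starting from the last. With $\sigma_h=(\sigma,I_1,\dots,I_{h-1})$, the triangle inequality gives
\[
\sum_i\hat\mu_\sigma^k(i)D_e(i)^2\le4\sum_{h=1}^r\sum_s\hat\mu^k_{\sigma_h}(s)\,D^k_{I_h}(s)^2 .
\]
Each $I_h$ has lower level than $I$, and $\sigma_h$ has at most three more intervals than $\sigma$. So $\sigma_h$ is a roll-in for $I_h$. A given pair $(I_h,\sigma_h)$ arises from at most $4T^3$ triples $(I,\sigma,e)$, since $I$ and $\sigma_h$ determine $\sigma$. Therefore
\[
\mathcal E_j\le N^{O(J)}\log|\gF|+N^{O(1)}\mathcal E_{j-1},
\]
and so $\mathcal E_J\le N^{O(J)}\log|\gF|$. The control program with its empty roll-in is one of the terms of $\mathcal E_J$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[cf.\ \cite{Density}]\label{lem:span}
If $M^*$ has rank $d$, then \eqref{eq:cov} holds.
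\end{lemma}
\begin{proof}
First consider $M^*$ without augmentation, and fix a start state and a later time. The laws of the state at that time, over all policies, form a compact set in a space of dimension at most $d$. Choose from this set a basis of its span with maximal absolute determinant. By Cramer's rule, every law in the set is a combination of the basis with coefficients in $[-1,1]$. So it is bounded pointwise by the sum of the basis, which has mass at most $d$. In the augmented MDP, each original state appears with at most $|\gC|^2$ pairs $(c,y)$.
\end{proof}

\begin{lemma}\label{lem:hell}
Let $\mu,\hat\mu$ be sub-probability measures at Hellinger distance $D$. Then $\sum|\hat\mu-\mu|\le2D$, and every bounded function $Z$ satisfies
\[
\Bigl|\sum(\hat\mu-\mu)Z\Bigr|\le2D\Bigl(\sum\mu Z^2\Bigr)^{1/2}+D^2\max|Z| .
\]
\end{lemma}
\begin{proof}
Let $h=\sqrt{\hat\mu}-\sqrt\mu$. Then $\hat\mu-\mu=h(\sqrt{\hat\mu}+\sqrt\mu)=2h\sqrt\mu+h^2$. Both claims follow by Cauchy--Schwarz.
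\end{proof}

\end{document}
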